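# Exact Limits of Group Relative Policy Optimization: An Accuracy Ceiling and a Scaling Law for the Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Group relative policy optimization (GRPO) replaces a critic by a comparison of $G$ outputs sampled for the same prompt. Recent theory treats $G$ as a variance parameter and obtains global convergence by assuming a Polyak–Łojasiewicz condition. We drop this assumption and determine what group-based training can guarantee when prompts share parameters. First, the best final accuracy that any group-relative algorithm with bounded steps can guarantee is exactly the pass@$(G-1)$ of the base model. This holds with unlimited training, and even on linearly separable problems. We also find the exact guarantee of every fixed advantage rule. For GRPO it tends to $\frac2\pi\mathbb E\arcsin\sqrt{p_0(X)}$ as $G$ grows, where $p_0$ is the base success probability. Second, suppose that the log-odds of success are concave with margin $\gamma$ and that $p_0\ge q$. As $q\to0$ and $G\to\infty$, the optimal number of rollouts is $q^{-1+o(1)}\max\{1,1/(Gq)\}^{\lambda-1}$, where $\lambda=\max\{1,\sqrt{\gamma^{-2}-1}\}$. With a critic, $q^{-1+o(1)}$ rollouts suffice. Third, for overparameterized policies with kernel condition number $\kappa$, the exact worst-case fraction of training prompts that GRPO solves is $4\kappa/(\kappa+1)^2$, for every $G$.

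## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a language model on its own attempts, which a verifier marks as correct or wrong. Its standard algorithm is GRPO (Shao et al., 2024). For each prompt, GRPO samples $G$ outputs and moves the policy toward those that beat the group average. It learns no value function.

Zhou et al. (2026) gave a statistical account of this design. They showed that the group-relative gradient is a U-statistic whose mean squared error is within $O(G^{-2})$ of that of an oracle baseline. Under a Polyak–Łojasiewicz (PL) condition, they deduced convergence to an optimal policy and derived an optimal group size that does not depend on the budget.

Experiments point to effects that this analysis leaves out. Training levels off at an accuracy that depends on the recipe (Khatri et al., 2025). Small groups level off earlier than large ones (Cheng et al., 2026). Trained models often solve only what the base model could solve in many attempts (Yue et al., 2025). The PL condition assumes such plateaus away, so four questions remain:

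- **Q1.** *What accuracy does GRPO guarantee without the PL condition?*
- **Q2.** *What can any critic-free algorithm guarantee with $G$ outputs per prompt?*
- **Q3.** *How does the cost of training depend on $G$, and when can a group replace a critic?*
- **Q4.** *Does overparameterization restore global convergence?*

We answer these questions in the worst case, with matching upper and lower bounds. The main observation is that a critic-free algorithm can judge the difficulty of a prompt only through the rewards in its group. It therefore cannot favor the harder of two prompts whose success probabilities are both far below $1/G$. The easier prompt receives more updates, and shared parameters allow these updates to push the harder one further out of reach.

Our contributions are as follows.

1. For Q1, we show that each fixed advantage rule has an exact worst-case final accuracy. It equals the rule's normalized objective, evaluated at the base model (Theorem 2).
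2. For Q2, we construct one separable problem on which no group-relative algorithm with bounded steps ever exceeds the base model's pass@$(G-1)$ by more than $\varepsilon$, with high probability (Theorem 3). The algorithm may adapt its advantages, learning rates, batch sizes and group sizes. A simple rule attains the bound. A ceiling persists at constant margin and with unbounded steps (Proposition 4).
3. For Q3, we determine the exact exponent of the rollout complexity when the log-odds are concave (Theorem 5). For margins below $1/\sqrt2$, a group can replace a critic if and only if $G\ge q^{-1+o(1)}$ (Corollary 6).
4. For Q4, we give a sharp almost sure bound on the fraction of training prompts solved by an overparameterized nonlinear policy, from any base model (Theorem 7).

## 2 Related works

### 2.1 Policy gradient theory

Softmax policy gradient converges globally for tabular policies (Agarwal et al., 2021; Mei et al., 2020). For log-linear policies with a single context, convergence depends on ordering conditions on the features (Mei et al., 2023; Lin et al., 2025). Ge et al. (2026) bound the rate at which GRPO approaches stationary points.

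The work closest to our scaling law is that of Mousavi-Hosseini and Erdogdu (2026). They study linear autoregressive policies with a unique correct output and a margin. By also sampling from the base model, they obtain a near-optimal number of reward queries, linear in $1/q$. Their lower bounds, like those of Foster et al. (2025), concern the cost of finding correct outputs at all. Ours hold on problems that sampling from the base model solves, and they isolate the extra cost of on-policy, critic-free training.

### 2.2 Advantage rules

Mroueh (2025) writes GRPO with binary rewards as a contrastive loss. Davis and Recht (2025) show that advantage rules ascend a monotone transform of the success probability, which for GRPO is close to $\arcsin\sqrt p$. They leave open why one transform should be preferred to another, and Theorem 2 gives an exact worst-case answer. Other rules target pass@$k$ (Tang et al., 2025; Walder and Karkhanis, 2025) or the log-likelihood (Tajwar et al., 2026). Yu et al. (2025) and Xiong et al. (2025) adapt the sampling to the observed rewards.

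Our upper bounds use pass@$k$ gradients and the idea of decreasing $k$ during training (Walder and Karkhanis, 2025). Their analysis borrows from the perceptron argument (Novikoff, 1962) and from the moving potentials of boosting (Freund, 2001).

### 2.3 Interference between prompts

Schaul et al. (2019) identified the mechanism that we exploit: under on-policy sampling, tasks that are ahead can suppress tasks that are behind. It has been studied in RLVR by Qu et al. (2026), Barakat et al. (2026) and Decugis et al. (2026). Liu (2026) proves a trade-off between pass@1 and pass@$k$ in a model of shared strategies. To our knowledge, these works do not determine the resulting limits on accuracy and cost over a whole class of algorithms.

## 3 Preliminaries

### 3.1 Problem setup

A prompt $X$ is drawn from a distribution $f$. The policy $\pi_\theta(\cdot\mid X)$, with $\theta\in\mathbb R^d$, generates an output $Y$ from a finite set, and the verifier returns $Z=Z(X,Y)\in\{0,1\}$. We write $W=\nabla_\theta\log\pi_\theta(Y\mid X)$ for the score. Training starts from the base model $\theta_0=0$.

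Let $p_\theta(x)\in(0,1)$ be the success probability on prompt $x$, which is also the value function. Define the log-odds $\ell_\theta(x)$ by $p_\theta(x)=\sigma(\ell_\theta(x))$, where $\sigma$ is the logistic function. The accuracy of $\pi_\theta$ and the pass@$k$ of the base model are
$$J(\theta)=\mathbb E\,p_\theta(X),\qquad \text{pass@}k=\mathbb E\big[1-(1-p_0(X))^k\big].$$

**Assumption 1 (Smoothness).** For all $\theta$ and $x$, the scores of any correct output and any wrong output differ by at most $1$ in norm, and $\|\nabla^2\ell_\theta(x)\|\le1$.

**Assumption 2 (Margin).** There are a unit vector $u$ and $\gamma>0$ such that $\langle u,\nabla\ell_\theta(x)\rangle\ge\gamma$ for all $\theta$ and $x$.

Any finite bounds in Assumption 1 can be reduced to $1$ by rescaling $\theta$. The assumption implies $\|\nabla\ell_\theta\|\le1$ and $\|W\|\le2$. Assumption 2 says that one direction improves every prompt, so $\sup J=1$ and $J$ has no stationary point. Both assumptions allow nonlinear policies and many correct outputs.

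Our lower bounds use *log-linear* policies $\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{\langle\theta,\psi(x,y)\rangle}$. Such an instance is *$\gamma$-separable* if every difference $\psi(x,y)-\psi(x,y')$, with $y$ correct and $y'$ wrong, has norm at most $1$ and inner product at least $\gamma$ with $u$. It is *separable* if this holds for some $\gamma>0$.

Separable instances satisfy both assumptions. Indeed, $\nabla\ell_\theta$ is the difference of the conditional means of $\psi$ given $Z=1$ and $Z=0$. Likewise $\nabla^2\ell_\theta$ is the difference of the two conditional covariances, each of which lies between $0$ and $I$.

### 3.2 A meta-algorithm

Call a group *mixed* if it has $S\ge1$ correct outputs and $S'\ge1$ wrong outputs. For a mixed group, define the two-sample U-statistic
$$U=\frac1{SS'}\sum_{g:\,Z^{(g)}=1}\ \sum_{g':\,Z^{(g')}=0}\big(W^{(g)}-W^{(g')}\big).$$
Suppose that the advantages $A^{(g)}$ sum to zero, agree on outputs with equal rewards, and are nonnegative on correct outputs. Then $\sum_gA^{(g)}W^{(g)}$ is a nonnegative multiple of $U$, and it vanishes if the group is not mixed. This motivates the following class.

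> **Algorithm 1 (Group-relative algorithm).** For $t=0,1,2,\dots$:
>
> 1. Draw prompts independently from $f$. For each, generate at most $G$ outputs from $\pi_{\theta_t}$ and obtain their rewards.
> 2. Choose a weight $c^{(b)}\ge0$ for each mixed group $b$.
> 3. Set $\theta_{t+1}=\theta_t+\sum_bc^{(b)}U^{(b)}$.
>
> The number of prompts, the group sizes and the weights may depend on all earlier iterations, on independent randomness, and on the rewards seen so far in the current iteration. They may not otherwise depend on the current prompts or outputs.

The last restriction is what makes the algorithm critic-free. We call $\Delta_t=\sum_bc^{(b)}$ the *step length* and write $s_t=\sum_{i<t}\Delta_i$.

A *fixed rule* uses $B$ groups of size $G\ge2$, deterministic learning rates $\eta_t>0$, and weights $c^{(b)}=\eta_tc(S^{(b)})/B$. Here $c$ takes values in $[0,1]$, is not identically zero, and satisfies $c(0)=c(G)=0$. With $S\sim\mathrm{Bin}(G,\sigma(\ell))$, define
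$$w(\ell)=\mathbb E\,c(S),\qquad \Phi(\ell)=\int_{-\infty}^{\ell}w,\qquad \varphi(\sigma(\ell))=\frac{\Phi(\ell)}{\Phi(\infty)} .\tag{1}$$
Thus $\varphi$ is the objective of Davis and Recht (2025), normalized to run from $0$ to $1$.

We also consider the *oracle algorithm* of Zhou et al. (2026). Its update is $\eta_t$ times the average of $(Z-p_{\theta_t}(X))W$ over the $BG$ outputs. For it we set $w=\sigma(1-\sigma)$.

| Rule | $c(S)$ for $0<S<G$ | $\varphi(p)$ |
|---|---|---|
| GRPO | $\sqrt{S(G-S)}/G$ | $\to\frac2\pi\arcsin\sqrt p$ as $G\to\infty$ |
| Leave-one-out mean, no normalization | $S(G-S)/(G(G-1))$ | $p$ |
| Oracle algorithm | – | $p$ |
| MaxRL (Tajwar et al., 2026) | $1-S/G$ | $\propto\sum_{k=1}^{G-1}(1-(1-p)^k)/k$ |
| Single-success rule | $\mathbb 1\{S=1\}$ | $1-(1-p)^{G-1}$ |

The limit in the first row follows by dominated convergence, since $w\le\sqrt{\sigma(1-\sigma)}$ by Jensen's inequality.

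## 4 Main results

Section 4.1 determines the accuracy that can be guaranteed with unlimited training. Section 4.2 determines the cost of training in the concave case. Section 4.3 treats overparameterized policies. The following lemma underlies the analysis.

**Lemma 1 (What a group reveals).** *Consider a mixed group with $S$ correct and $S'$ wrong outputs in iteration $t$ of Algorithm 1. Condition on the past and on all rewards and choices of that iteration. Then the group's prompt has law proportional to*
$$p_{\theta_t}(x)^S\,(1-p_{\theta_t}(x))^{S'}f(dx).$$
*Given also that the prompt is $x$, the mean of $U$ is $\nabla\ell_{\theta_t}(x)$.*

Among these laws, the one with $(S,S')=(1,G-1)$ leans most toward hard prompts. No choice of weights can lean further.

### 4.1 The accuracy ceiling

Throughout this subsection, $\mu$ is a finitely supported distribution on $(0,1)$, and $M\ge1$ and $\varepsilon>0$ are arbitrary.

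**Theorem 2 (Ceiling of a fixed rule).** *Consider a fixed rule or the oracle algorithm, with $\sum_t\eta_t=\infty$.*

*(a) Suppose that Assumptions 1 and 2 hold and $\eta_t\le\gamma^2/(8G+8)$. Then $J(\theta_t)$ converges almost surely, and*
$$\mathbb E\lim_t J(\theta_t)\ \ge\ \mathbb E\,\varphi(p_0(X)).$$

*(b) There is a separable log-linear instance in $\mathbb R^2$ with $p_0(X)\sim\mu$ on which, for every batch size and every schedule with $\eta_t\le M$,*
$$\mathbb P\Big(\limsup_t J(\theta_t)\le\mathbb E\,\varphi(p_0(X))+\varepsilon\Big)\ge1-\varepsilon .$$

We make two remarks. First, the theorem quantifies the effect of reward normalization. If $p_0\equiv0.01$, the oracle algorithm guarantees only $1\%$, while GRPO with large groups guarantees about $6.4\%$. The single-success rule with $G=256$ guarantees $92\%$. Second, normalization can hurt. If $p_0\equiv0.9$, GRPO with large groups can end below $80\%$.

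An adaptive algorithm need not follow any fixed objective. Our main theorem shows that adaptivity does not raise the ceiling.

**Theorem 3 (Ceiling of all group-relative algorithms).** *Let $G\ge2$. There is a separable log-linear instance in $\mathbb R^2$ with $p_0(X)\sim\mu$ on which every group-relative algorithm with $\Delta_t\le M$ satisfies*
$$\mathbb P\Big(\sup_{t\ge0}J(\theta_t)\le\text{pass@}(G-1)+\varepsilon\Big)\ge1-\varepsilon.\tag{2}$$
*Conversely, under the conditions of Theorem 2(a), the single-success rule satisfies $\mathbb E\lim_tJ(\theta_t)\ge\text{pass@}(G-1)$.*

The same instance defeats all algorithms, including those that know it in advance. The obstacle is therefore neither missing information nor a lack of expressiveness. A perceptron trained on pairs of correct and wrong outputs from the base model would find a direction along which $J\to1$. The theorem also shows that $G$ must grow with the target accuracy, whatever the budget. This is consistent with Zhou et al. (2026), because the PL condition fails on the instance.

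The margin in Theorem 3 depends on $G$, $\mu$, $M$ and $\varepsilon$. The next result shows that a ceiling requires neither a small margin nor bounded steps.

**Proposition 4 (A ceiling at constant margin).** *For each $\gamma<1/\sqrt2$ there is a constant $C_\gamma$ with the following property. If $Gq\le1/4$, there is a $\gamma$-separable log-linear instance in $\mathbb R^2$, with $p_0\ge q$ and at most two correct outputs per prompt, on which every group-relative algorithm satisfies $\mathbb E\sup_tJ(\theta_t)\le C_\gamma\sqrt{Gq}$.*

### 4.2 A scaling law for the group size

The ceiling can be passed when the margin is fixed, the groups are large enough, and the following condition holds.

**Assumption 3 (Concavity).** For every $x$, the map $\theta\mapsto\ell_\theta(x)$ is concave.

This holds for log-linear policies with one correct output per prompt.

Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. Consider all instances that satisfy Assumptions 1–3 and have $p_0(x)\ge q$ for every $x$. Let $N^*(G,q)$ be the smallest $N$ such that some group-relative algorithm, generating at most $N$ outputs in total, ends with $\mathbb EJ\ge1-\varepsilon$ on every such instance. The dimension and the prompt distribution are arbitrary, and step lengths are unrestricted.

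**Theorem 5 (Scaling law).** *Let $q\to0$, and let $G=G(q)\to\infty$ at any rate. Then*
$$N^*(G,q)=q^{-1+o(1)}\max\Big\{1,\frac1{Gq}\Big\}^{\lambda-1},\qquad\lambda=\max\Big\{1,\frac{\sqrt{1-\gamma^2}}{\gamma}\Big\}.\tag{3}$$
*The lower bound also holds for bounded $G$. It is attained on log-linear instances in $\mathbb R^2$ with two outputs per prompt.*

The factor $1/q$ is the cost of seeing a single success. The second factor is the cost of interference, and its exponent grows like $1/\gamma$. For example, if $\gamma=0.1$ and $G=q^{-1/2}$, every algorithm needs about $q^{-5.47}$ rollouts. When $\gamma<1/\sqrt2$, larger groups reduce the *total* number of rollouts until $G$ reaches about $1/q$. By Proposition 4, $N^*$ can be infinite if Assumption 3 is dropped.

**Corollary 6 (The price of removing the critic).** *Under Assumptions 1 and 2 with $p_0\ge q$, an on-policy algorithm that is given the value $p_{\theta_t}(X)$ reaches $\mathbb EJ\ge1-\varepsilon$ with one output per prompt and $q^{-1+o(1)}$ outputs in total. If $\gamma<1/\sqrt2$, then $N^*(G,q)=q^{-1+o(1)}$ holds if and only if $G\ge q^{-1+o(1)}$.*

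This algorithm uses the value to reweight prompts, whereas the oracle algorithm only subtracts it. A moderate group replaces the critic as a baseline, as Zhou et al. (2026) showed. Replacing it as a measure of difficulty takes a group of size about $1/q$.

### 4.3 Overparameterized policies

Now let $f$ be uniform on training prompts $x_1,\dots,x_n$. Define the kernel $K(\theta)$ by $K_{ij}(\theta)=\langle\nabla\ell_\theta(x_i),\nabla\ell_\theta(x_j)\rangle$.

**Assumption 4 (Overparameterization).** There is $\lambda_0>0$ such that, for every $\theta$, the matrix $K(\theta)$ has smallest eigenvalue at least $\lambda_0$ and condition number at most $\kappa$.

For a fixed rule, let $a_-=\min\{S:c(S)>0\}$ and $a_+=G-\max\{S:c(S)>0\}$. For the oracle algorithm, let $a_\pm=1$. Define
$$r=\frac{a_+}{a_-},\qquad J^*(\kappa,r)=\frac{4\kappa r^2}{4\kappa r^2+(\kappa-1)^2}.$$

**Theorem 7 (Exact fraction of solved prompts).** *Consider a fixed rule or the oracle algorithm, with $\sum_t\eta_t=\infty$.*

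*(a) Suppose that Assumptions 1 and 4 hold and $\sum_t\eta_t^2<\infty$. Then, from any base model, almost surely every $p_{\theta_t}(x_i)$ tends to $0$ or $1$, and $\lim_tJ(\theta_t)\ge J^*(\kappa,r)$.*

*(b) Let $m<n$ be integers with $m/n>J^*(\kappa,r)$, and let $M,\varepsilon>0$. There is a log-linear instance satisfying Assumptions 1 and 4 on which, for every schedule with $\eta_t\le M$, we have $\limsup_tJ(\theta_t)\le m/n$ with probability at least $1-\varepsilon$.*

GRPO, its unnormalized variant, MaxRL and the oracle algorithm all have $r=1$. Their exact guarantee is therefore $4\kappa/(\kappa+1)^2$ for every $G$. The largest possible value $r=G-1$ belongs to the single-success rule, whose worst-case error is at most $\kappa/(4(G-1)^2)$. For $\kappa=10$ and $G=16$, the two guarantees are $33\%$ and $99\%$.

## 5 Conclusion

When prompts share parameters, the group size controls which policies training can reach. We determined the best accuracy that a group of size $G$ can guarantee (Theorem 3), the guarantee of each fixed rule (Theorems 2 and 7), and the exponent of the rollout complexity (Theorem 5).

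These are worst-case statements, and positive transfer between prompts can make a particular run much better. We have not measured how close language models come to the worst case. Our lower bounds do not cover KL or entropy penalties, length normalization, repeated use of a batch, or curricula that track individual prompts. Finding which of these devices removes the ceiling at polynomial cost is a natural next problem.

## Appendix A. Practical considerations

Implementations use momentum, preconditioning and delayed rollouts, and some use advantages that do not sum to zero. The ceiling survives these changes.

**Proposition 8 (Robustness of the ceiling).** *Let $G,\mu,M,\varepsilon$ be as in Theorem 3.*

*(a) The instance can be chosen so that (2) still holds after both of the following changes. The update is multiplied by a symmetric matrix $P_t$ with eigenvalues in $[1/M,M]$. Outputs and scores are computed at a parameter $\theta_t'$ with $\|\theta'_t-\theta_t\|\le M$. Here $P_t$ and $\theta_t'$ are determined by earlier iterations, and the bound applies to $J(\theta'_t)$ as well.*

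*(b) Let the update be $\sum A\,W$, summed over all outputs of the iteration, with advantages chosen under the restriction of Algorithm 1. Suppose only that $A\ge0$ on correct outputs, $A\le0$ on wrong outputs and $\sum|A|\le M$. Then (2) holds with pass@$G$ in place of pass@$(G-1)$, on an instance that satisfies Assumptions 1 and 2.*

Part (a) includes heavy-ball momentum. If $\theta'_{t+1}=\theta'_t+d_t+\beta(\theta'_t-\theta'_{t-1})$, then $\theta_t=\theta'_t+\frac\beta{1-\beta}(\theta'_t-\theta'_{t-1})$ has increments $d_t/(1-\beta)$ and stays within bounded distance of $\theta'_t$. Part (b) includes REINFORCE and on-policy rejection sampling with one gradient step per batch.

## Appendix B. Proofs

We write $\mathbb E_t$ for expectation given the iterations before $t$. The function $w$ in (1) is a nonnegative combination of the functions $\sigma^S(1-\sigma)^{G-S}$, or equals $\sigma(1-\sigma)$. Hence $w>0$ and, for some constants $C_\pm>0$,
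$$|w'|\le Gw,\qquad w(\ell)\sim C_-e^{a_-\ell}\ \ (\ell\to-\infty),\qquad w(\ell)\sim C_+e^{-a_+\ell}\ \ (\ell\to\infty).\tag{4}$$

### B.1 The accuracy ceiling

**Proof of Lemma 1.** The algorithm's choices depend on the current prompts only through the rewards. So the joint law of prompts, rewards and choices is $\prod_b p(x_b)^{S_b}(1-p(x_b))^{S'_b}f(dx_b)$, times a factor that does not involve the prompts. This proves the first claim.

Given the prompt and the rewards, each output has law $\pi_{\theta_t}$ conditioned on its own reward. Since $\mathbb E[W\mid Z=1]=\nabla p/p$ and $\mathbb E[W\mid Z=0]=-\nabla p/(1-p)$, the mean of $U$ is $\nabla p/(p(1-p))=\nabla\ell$. ∎

**Proof of Theorem 2(a).** Let $F(\theta)=\mathbb E\,\Phi(\ell_\theta(X))$ and $Q(\theta)=\mathbb E\,w(\ell_\theta(X))$. By (4) and the two assumptions,
$$\|\nabla F\|\ge\gamma Q,\qquad\|\nabla^2F\|\le(G+1)Q,\qquad Q(\theta+d)\le e^{G\|d\|}Q(\theta).$$
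Write $Q_t=Q(\theta_t)$ and $d_t=\theta_{t+1}-\theta_t$. For a fixed rule and for the oracle algorithm,
$$\mathbb E_td_t=\eta_t\nabla F(\theta_t),\quad\|d_t\|\le2\eta_t,\quad\mathbb E_t\|d_t\|\le4\eta_tQ_t,\quad\mathbb E_t\|d_t\|^2\le4\eta_t^2Q_t.\tag{5}$$
Taylor's theorem and the bound on $\eta_t$ give
$$\mathbb E_tF(\theta_{t+1})-F(\theta_t)\ge\eta_tQ_t^2\big(\gamma^2-2(G+1)e^{2G\eta_t}\eta_t\big)\ge\tfrac12\gamma^2\eta_tQ_t^2 .$$
So $F(\theta_t)$ is a bounded submartingale. It converges almost surely to a limit with mean at least $F(0)$, and $\mathbb E\sum_t\eta_tQ_t^2<\infty$.

Next, $\mathbb E_t|Q_{t+1}-Q_t|\le2GQ_t\,\mathbb E_t\|d_t\|\le8G\eta_tQ_t^2$. Hence $Q_t$ converges almost surely, and its limit is $0$ because $\sum_t\eta_t=\infty$.

Finally, $\varphi(\sigma(\ell))-\sigma(\ell)\to0$ as $\ell\to\pm\infty$. So for each $\delta>0$ there is $C_\delta$ with $|\varphi\circ\sigma-\sigma|\le\delta+C_\delta w$. It follows that $J(\theta_t)-F(\theta_t)/\Phi(\infty)\to0$, which proves the claim. ∎

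**Proof of Theorems 2(b) and 3.** The converse part of Theorem 3 is a special case of Theorem 2(a). The two remaining claims use the same construction. For Theorem 2(b), let $w$ be the weight of the given rule and let $\mathcal V=\{w\}$. For Theorem 3, let $w$ be the weight of the single-success rule and let
$$\mathcal V=\{\sigma^S(1-\sigma)^{S'}:\ S,S'\ge1,\ S+S'\le G\}.$$
In both cases, for each $v\in\mathcal V$, the ratio $v/w$ is nondecreasing and $\log v$ is $G$-Lipschitz.

We split each atom $q$ of $\mu$ into a *rising* prompt with relative mass $m=m_q$ and a *falling* prompt with relative mass $1-m$, where $\varphi(q)<m<\min\{1,\varphi(q)+\varepsilon/2\}$. Write $l=\sigma^{-1}(q)$. There are finitely many atoms, so all constants below can be taken uniform in $q$.

**Step (i): A curve for the falling prompt.** In this step, rescale $w$ so that $\Phi(\infty)=1$. Since $m>\varphi(q)$, we can choose $\beta>1$ with
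$$R:=\beta\,\frac{(1-m)\varphi(q)}{m(1-\varphi(q))}<1.$$
For $\tau\ge0$, let $T(\tau)=(1-\Phi(l+\tau))/(1-\varphi(q))$, and define $\zeta$ by $\Phi(\zeta(\tau))=\varphi(q)T(\tau)^\beta$. Then $\zeta(0)=l$ and $\zeta'<0$. Differentiating gives
$$(1-m)w(\zeta)|\zeta'|=R\,T^{\beta-1}\,m\,w(l+\tau),\qquad|\zeta'|=\beta\,\frac{w(l+\tau)}{1-\Phi(l+\tau)}\cdot\frac{\Phi(\zeta)}{w(\zeta)} .$$

By (4), $|\zeta'|$ tends to $K:=\beta a_+/a_-$, so it is bounded away from $0$ and $\infty$. Also $w/(1-\Phi)$ is bounded away from $0$ on $[l,\infty)$, so $T(\tau)\le e^{-c_0\tau}$ for some $c_0>0$. Since $\zeta(\tau)\le l+\tau$ and $v/w$ is nondecreasing, there is $\delta>0$ such that
$$(1-m)\,v(\zeta(\tau))\,|\zeta'(\tau)|\le e^{-\delta(1+\tau)}\,m\,v(l+\tau)\qquad(\tau\ge0,\ v\in\mathcal V).\tag{6}$$

**Step (ii): A log-linear realization.** Extend $\zeta$ linearly to $\tau<0$, and let $\iota\in(0,1)$ be small. Choose a $C^1$ function $\zeta_1$ on $\mathbb R$ such that $|\zeta_1'-\zeta'|\le\iota/2$ on $[-1,\infty)$ and $\zeta_1'=-K$ outside a compact set. The formula $\chi(\sigma(\tau))=e^{\zeta_1(\tau)+K\tau}$ defines a positive $C^1$ function $\chi$ on $[0,1]$, constant near both endpoints.

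The Bernstein polynomials $B_N\chi$ of a $C^1$ function converge to it uniformly, together with their first derivatives (Lorentz, 1953). Put $\tilde\zeta(\tau)=-K\tau+\log B_N\chi(\sigma(\tau))+\text{const}$. For large $N$ and a suitable constant, we have $\tilde\zeta(0)=l$ and $|\tilde\zeta'-\zeta'|\le\iota$ on $[-1,\infty)$. Explicitly, for some $\alpha_j>0$,
$$\tilde\zeta(\tau)=\log\sum_{j=0}^N\alpha_je^{(j-K)\tau}-\log\sum_{j=0}^N\binom Nje^{j\tau}.$$

We now attach a number $g$ to every output.

- The falling prompt has correct outputs with $g=j-K$ and base weights $\alpha_j$. It has wrong outputs with $g=j$ and base weights $\binom Nj$.
- The rising prompt has one correct output, with $g=1$ and base probability $q$. It has one wrong output, with $g=0$.

Let $\bar g\ge1$ bound all differences of these numbers. The features are $\psi=(\nu g,\gamma Z)$, where $\nu$ and $\gamma$ are chosen in Step (iv). The instance is $\gamma$-separable with $u=(0,1)$ once $\nu^2\bar g^2+\gamma^2\le1$. With $\theta=(\theta^{(1)},\theta^{(2)})$ and $\tau=\nu\theta^{(1)}$, the log-odds of the two prompts are
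$$l+\tau+\gamma\theta^{(2)}\qquad\text{and}\qquad\tilde\zeta(\tau)+\gamma\theta^{(2)}.$$

**Step (iii): Every weight in $\mathcal V$ pushes $\tau$ upward.** Define the region
$$\mathcal T=\big\{\theta:\ \tau\ge-\iota,\ \ |\gamma\theta^{(2)}|\le\iota(1+\tau_+)\big\}.$$
On $\mathcal T$, the two log-odds are within $C\iota(1+\tau_+)$ of $l+\tau_+$ and $\zeta(\tau_+)$. Also $\tilde\zeta'(\tau)/\zeta'(\tau_+)$ is within $C\iota$ of $1$. The constant $C$ does not depend on $\iota$.

For small $\iota$, inequality (6) therefore holds on $\mathcal T$ for the actual log-odds and slopes, with the factor $e^{-\delta/2}$ on the right. Since $|\tilde\zeta'|$ is bounded away from $0$, there is $\delta_1\in(0,1]$ such that
$$\mathbb E\big[v(\ell_\theta(X))\,\partial_\tau\ell_\theta(X)\big]\ge\delta_1\,\mathbb E\,v(\ell_\theta(X))\qquad(\theta\in\mathcal T,\ v\in\mathcal V).\tag{7}$$

Both $l+\tau$ and $\zeta(\tau)$ diverge at a linear rate. So, decreasing $\iota$ if necessary, we obtain two further properties on $\mathcal T$. The success probabilities are uniformly within $\varepsilon/2$ of $\sigma(l+\tau_+)$ and $\sigma(\zeta(\tau_+))$. They also tend to $1$ and $0$ as $\tau\to\infty$. We now fix $\iota$, which fixes $\bar g$ and $\delta_1$.

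**Step (iv): The iterates stay in $\mathcal T$.** While $\theta_t\in\mathcal T$, Lemma 1 and (7) give
$$\mathbb E_t[\tau_{t+1}-\tau_t]\ge\nu^2\delta_1\mathbb E_t\Delta_t,\qquad|\tau_{t+1}-\tau_t|\le2\nu^2\bar g\Delta_t,\qquad|\theta^{(2)}_{t+1}-\theta^{(2)}_t|\le2\Delta_t.\tag{8}$$
For Theorem 3, the first inequality holds group by group, conditionally on the rewards. For a fixed rule, it follows from (5) and $\mathbb E_t\Delta_t=\eta_tQ_t$. For the oracle algorithm, (8) holds if we define $\Delta_t$ as $\eta_t/2$ times the average of $|Z-p_{\theta_t}(X)|$. In every case $\Delta_t\le M$.

Let $\xi_t=\tau_{t+1}-\tau_t-\nu^2\delta_1\Delta_t/2$ and $\Lambda=\delta_1/(18\nu^2\bar g^2M)$. Since $|\xi_t|\le3\nu^2\bar g\Delta_t$, we have $\Lambda|\xi_t|\le1$ and
$$\Lambda\,\mathbb E_t\xi_t^2\le\tfrac12\nu^2\delta_1\mathbb E_t\Delta_t\le\mathbb E_t\xi_t .$$
Hence $\mathbb E_te^{-\Lambda\xi_t}\le1-\Lambda\mathbb E_t\xi_t+\Lambda^2\mathbb E_t\xi_t^2\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\Lambda\iota}$,
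$$\tau_t\ge\tfrac12\nu^2\delta_1s_t-\iota\tag{9}$$
for all $t$ up to and including the first exit from $\mathcal T$.

Choose $\nu\le1/(2\bar g)$ so small that $e^{-\Lambda\iota}\le\varepsilon$, and then choose $\gamma\le\iota\nu^2\delta_1/4$. Now (9) implies $\tau_t\ge-\iota$ and $|\gamma\theta_t^{(2)}|\le2\gamma s_t\le\iota(\tau_t+\iota)$, that is, $\theta_t\in\mathcal T$. So on this event no exit occurs.

**Step (v): Conclusion.** For Theorem 3, apply (6) with $v=\sigma(1-\sigma)$. It shows that $m\sigma(l+\tau)+(1-m)\sigma(\zeta(\tau))$ increases on $[0,\infty)$, and its limit is $m$. By Step (iii), on $\mathcal T$ we have
$$J\le\sum_q\mu(q)m_q+\varepsilon/2\le\text{pass@}(G-1)+\varepsilon .$$

For Theorem 2(b), we claim that $s_t\to\infty$ almost surely. If $s_t$ stays bounded, then $\theta_t$ converges, so $\sum_t\mathbb E_t\Delta_t=\sum_t\eta_tQ_t=\infty$. For bounded nonnegative increments this forces $s_t\to\infty$, by Lévy's extension of the Borel–Cantelli lemma. This proves the claim. On the event of Step (iv), inequality (9) then gives $\tau_t\to\infty$, so $J(\theta_t)\to\sum_q\mu(q)m_q\le\mathbb E\varphi(p_0(X))+\varepsilon$. ∎

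**Proof of Proposition 4.** Let $\psi_\pm=(\gamma,\pm\sqrt{1-\gamma^2})$ and $\varrho=-\langle\psi_+,\psi_-\rangle=1-2\gamma^2\in(0,1)$. Put $\epsilon=\sqrt{Gq}$. We measure the odds of an output relative to the wrong output of its prompt.

- Every prompt has one wrong output with feature $0$. It also has a *common* correct output, with feature $\psi_-$ and base odds $2q$.
- Prompt $j\in\{0,1,\dots\}$ has mass $\epsilon(1-e^{-\varrho/4})e^{-\varrho j/4}$. It has a second correct output, with feature $\psi_+$ and base odds $e^{-j}/G$.
- One further prompt has mass $1-\epsilon$ and no second correct output.

This instance is $\gamma$-separable and has $p_0\ge q$. Each $U$ is a convex combination of $\psi_+$ and $\psi_-$. Hence $\theta_t=(s_t-H_t)\psi_++H_t\psi_-$, where $H_t$ has increments $h_t\in[0,\Delta_t]$.

Suppose that $H_t\le\frac\varrho4(1+s_t)$. Then $\langle\psi_-,\theta_t\rangle\le(1-\varrho s_t)/2$, so the common output has odds $o_t\le4qe^{-\varrho s_t/2}$. Also $-1/2\le\langle\psi_+,\theta_t\rangle\le s_t$. So the prompt $j=\lceil\langle\psi_+,\theta_t\rangle\rceil\le s_t+1$ has total odds in $[1/(eG),2/G]$. With $c_\gamma>0$ depending only on $\gamma$, this gives
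$$\mathbb E\big[p(1-p)^{G-1}\big]\ge c_\gamma\,\epsilon\,e^{-\varrho s_t/4}/G .$$

A correct output on prompt $x$ is the common one with probability $o_te^{-\ell(x)}$, which decreases in $\ell(x)$. Each law in Lemma 1 has a nondecreasing likelihood ratio with respect to the law for $(1,G-1)$. So, given the rewards, the expected coefficient of $\psi_-$ in any $U$ is at most
$$\frac{o_t\,\mathbb E(1-p)^G}{\mathbb E[p(1-p)^{G-1}]}\le\frac{4Gq}{c_\gamma\epsilon}\,e^{-\varrho s_t/4}.$$
By Lemma 9, the bound $H_t\le\frac\varrho4(1+s_t)$ holds for all $t$, except with probability $O_\gamma(Gq/\epsilon)=O_\gamma(\epsilon)$. When it holds, $J(\theta_t)\le\epsilon+4q\le2\epsilon$. ∎

### B.2 The scaling law

Write $L=\log(1/q)$ and $D=\log(1/(Gq))$. Then (3) states that $\log N^*=L+(\lambda-1)D_++o(L)$.

**Proof of Theorem 5, lower bound.** On a single prompt with $p_0=q$, no update occurs before the first success. So $\mathbb EJ\le q+Nq$, and $\log N^*\ge L-O(1)$. This settles the claim if $\lambda=1$ or $D$ is bounded above. Passing to subsequences, we may assume that $\gamma<1/\sqrt2$ and $D\to\infty$.

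**Step (i): The instance.** Fix an integer $n$ and $\delta\in(0,1/2)$. Constants below may depend on $n,\delta,\gamma,\varepsilon$. Take equally spaced angles
$$\arccos\gamma=\alpha_1>\dots>\alpha_{n+1}=\arcsin\gamma$$
with spacing $\beta$, and put $e_j=(-\sin\alpha_j,\cos\alpha_j)$.

There are $n$ easy prompts $x_j=(\gamma,\gamma\tan\alpha_j)$, each of mass $(1-\varepsilon)/(2n)$. The remaining mass is on a hard prompt $x_*=-e_{n+1}=(\gamma,-\sqrt{1-\gamma^2})$. Prompt $x$ has a correct output with feature $x$ and a wrong output with feature $0$. Its log-odds are
$$-\log G+\langle x,v_t\rangle,\qquad v_t=v_0+\theta_t,\qquad v_0=\big(-(1-\delta)D/\gamma,\ \delta D\big).$$
Assumptions 1–3 hold. For large $D$, all base odds are at least $2q$, so $p_0\ge q$.

**Step (ii): The prompts are trained in order.** Let $j_t$ be the smallest $j\le n$ with $\langle x_j,v_t\rangle<0$, or $n+1$ if there is none. Let $\bar t$ be the first time at which $j_t=n+1$. Call a mixed group *premature* if its prompt is $x_*$ or $x_j$ with $j>j_t$. Let $h_t$ be the total weight of the premature groups in iteration $t$, and let $H_t=\sum_{i<t}h_i$.

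Fix a small constant $\vartheta>0$, and suppose that $H_t\le\vartheta(1+s_t)$. Every easy prompt has a positive second coordinate, so the second coordinate of $v_t$ is at least $\delta D-1$. The log-odds therefore decrease along $x_1,\dots,x_n,x_*$, with gaps at least $c_1D$ for a constant $c_1>0$.

Suppose also that $t<\bar t$. A prompt with log-odds $\ell$ has likelihood $e^{S\ell}(1+e^\ell)^{-S-S'}\le e^{S\ell}$. For $x_{j_t}$ we have $e^\ell<1/G$, so its likelihood is at least $e^{S\ell-1}$. By Lemma 1, given the rewards, each mixed group is premature with probability at most $Ce^{-c_1D}$. Moreover, the first coordinate of $v_t$ is negative, so $s_t\le D/\gamma^2$.

Now apply Lemma 9 with $\omega=1/D$ and $\delta_0=Ce^{-c_1D+1/\gamma^2}$. With probability $1-o(1)$, we have $H_t\le\vartheta(1+s_t)$ for all $t\le\bar t$. We work on this event. Before time $\bar t$, the hard prompt has success probability at most $e^{-c_1D}$.

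**Step (iii): The hard prompt is pushed down.** Suppose that $\bar t<\infty$. We show that
$$\langle e_{n+1},v_{\bar t}\rangle\ge\lambda'D,\qquad\lambda':=(1-\delta)\lambda\cos^n\beta-\delta.\tag{10}$$
We have $\langle e_{n+1},x_j\rangle\ge c_2:=\gamma\sin\beta$ for $j\le n$, and $\langle e_{n+1},v_0\rangle\ge0$. For $\vartheta\le c_2/4$ this gives $\langle e_{n+1},v_{\bar t}\rangle\ge c_2s_{\bar t}/2-1$, which proves (10) if $s_{\bar t}\ge4\lambda D/c_2$.

Otherwise $H_{\bar t}\le\delta D$, provided that $\vartheta$ is small enough. Define
$$\Psi(v)=\max_{1\le j\le n+1}\frac{\langle e_j,v\rangle}{\cos^{j-1}\beta}.$$
Since $e_{j+1}=e_j\cos\beta+(x_j/\|x_j\|)\sin\beta$, term $j+1$ minus term $j$ has the sign of $\langle x_j,v\rangle$. By the ordering in Step (ii), the maximum at $v_t$ is attained at $j=j_t$, for every $t\le\bar t$.

Further, $\langle e_{j_t},x_i\rangle\ge0$ for $i\le j_t$. So only premature groups can decrease the maximizing term, however large the weights are. Thus $\Psi(v_{t+1})\ge\Psi(v_t)-h_t/\cos^n\beta$ for $t<\bar t$. Summing gives
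$$\langle e_{n+1},v_{\bar t}\rangle=\Psi(v_{\bar t})\cos^n\beta\ge\langle e_1,v_0\rangle\cos^n\beta-H_{\bar t}.$$
Since $\langle e_1,v_0\rangle\ge(1-\delta)\lambda D$, this proves (10).

**Step (iv): Conclusion.** Take $n$ large and $\delta$ small, so that $\lambda'>0$. By (10), at time $\bar t$ the hard prompt has success probability at most $e^{-\lambda'D}/G$. Until its next success, all updates come from easy prompts and lower this probability. With $N$ outputs in total, we therefore have
$$\mathbb EJ\le(1-\varepsilon)/2+Ne^{-\lambda'D}/G+o(1).$$
Hence $\log N^*\ge\log G+\lambda'D-O(1)=L+(\lambda'-1)D-O(1)$. As $n\to\infty$ and $\delta\to0$ we have $\lambda'\to\lambda$. Since $D\le L$, the lower bound follows. ∎

**Proof of Theorem 5, upper bound.** Smaller groups are allowed, so we may assume $G\le1/q$. Let $k=G-1$ and $\mathrm{fail}_k(\theta)=\mathbb E(1-p_\theta(X))^k$. Define
$$a=\frac{(\lambda+2)L}k,\quad\nu=L^{2/3},\quad D'=\lceil L+\log a+a+\nu\rceil+1,\quad\Lambda=L+(\lambda-1)D'+\nu .$$
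Since $k\to\infty$, we have $D'=D+o(L)$. Let $T=\lceil L^2e^\Lambda/k\rceil$. Run the single-success rule with $B=1$ and $\eta_t=1$, for a uniformly random number of iterations in $\{0,\dots,T-1\}$. We show that the result satisfies $\mathbb E\,\mathrm{fail}_k=o(1)$.

**Step (i): Two unlikely events.** Call an iteration with $S=1$ an *update*. Let $g_i$ be the gradient $\nabla\ell_\theta(X)$ at the $i$th update, and let $y_i=g_1+\dots+g_i$. By Lemma 1, the parameter after $i$ updates equals $y_i$ plus a martingale whose increments have second moment at most $1$. Let $i_0=\lfloor2D'/\gamma^2\rfloor+1=O(L)$. Say that the run *fails* when one of the following occurs.

- The martingale exceeds $\nu$ in norm within the first $i_0$ updates. By Doob's inequality, this has probability at most $i_0/\nu^2=o(1)$.
- An update occurs on a prompt with $(1-p)^k\le e^{-(\lambda+2)L}$. This has probability at most $TGe^{-(\lambda+2)L}=o(1)$.

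**Step (ii): No prompt falls below $-\Lambda$.** Consider an update $i\le i_0$ before failure, made at parameter $\theta$ on prompt $X$. Then $e^{\ell_\theta(X)}\le e^a-1\le ae^a$. By concavity,
$$\langle g_i,\theta\rangle\le\ell_\theta(X)-\ell_0(X)\le\log a+a+L.$$
Together with $\|\theta-y_{i-1}\|\le\nu$ and $\|y_{i-1}\|\le i-1$, this gives $\langle g_i,y_{i-1}\rangle\le\min\{i,D'\}-1$. Put $y^*=(D'/\gamma)u$, so that $\langle g_i,y^*\rangle\ge D'$. Then
$$\|y_i-y^*\|^2-\|y_{i-1}-y^*\|^2\le2\min\{i,D'\}-2D'-1 .$$
The right side is always negative, and its sum over $i\le D'$ is $-D'^2$. Hence
$$\|y_i-y^*\|\le D'\sqrt{\gamma^{-2}-1}\le\lambda D'\qquad(i\ge D').$$

For such $i$ we get $\gamma i\le\langle u,y_i\rangle\le2D'/\gamma$. So fewer than $i_0$ updates occur before failure. The margin gives $\ell_{y^*}(x)\ge-L+D'$ for every $x$, and therefore
$$\ell_{y_i}(x)\ge-L-(\lambda-1)D'.\tag{11}$$

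Inequality (11) also holds for $i<D'$. Indeed, two vectors of norm at most $1$ and $u$-component at least $\gamma$ have inner product at least $2\gamma^2-1$. So $\ell_{y_i}(x)\ge-L-(1-2\gamma^2)_+\,i$. Moreover $(1-2\gamma^2)_+\le\lambda-1$, because $2\gamma\sqrt{1-\gamma^2}\le1$. Allowing for the martingale, we conclude that $\ell_{\theta_t}(x)\ge-\Lambda$ for all $x$ until failure.

**Step (iii): Counting updates.** An iteration that starts before failure is an update with probability
$$G\,\mathbb E\big[p(1-p)^k\big]\ge\tfrac12Ge^{-\Lambda}\,\mathrm{fail}_k(\theta_t).$$
At most $i_0$ such iterations are updates. Therefore
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{fail}_k(\theta_t)\le\mathbb P(\text{failure})+\frac{2i_0e^\Lambda}{GT}=o(1).$$

Finally, continue with the algorithm of Lemma 10, taking $T'=\lceil L^{13}\rceil$. The result has $\mathbb EJ=1-o(1)$. The total number of outputs is $O(GT+GL^{13})=e^{L+(\lambda-1)D+o(L)}$. ∎

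**Proof of Corollary 6.** For $k=\lceil L/q\rceil$ we have $\mathrm{fail}_k(0)\le q$. The critic version of Lemma 10, with $T'=\lceil L^{13}\rceil$, then proves the first claim. The second claim follows from Theorem 5, since $\lambda>1$. ∎

### B.3 Overparameterized policies

Let $\rho=(\kappa-1)/(2\sqrt\kappa)$, so that $J^*(\kappa,r)=r^2/(r^2+\rho^2)$. Let $\ell_t\in\mathbb R^n$ be the vector of log-odds at time $t$. We apply $w$ coordinatewise.

**Proof of Theorem 7(a).**

**Step (i): Removing the noise.** By (5) and Assumption 1,
$$\ell_{t+1}=\ell_t+\frac{\eta_t}nK(\theta_t)w(\ell_t)+\xi_t,$$
where $\xi_t$ is a martingale difference of size $O(\eta_t)$ plus a term of size $O(\eta_t^2)$. So $\sum_t\xi_t$ converges almost surely. Fix a sample path on which it does.

Let $z(\tau)$ interpolate linearly between the values $\ell_t+\sum_{i\ge t}\xi_i$, placed at the times $\sum_{i<t}\eta_i/n$. On the $t$th piece, $z'=Kv$ with $K=K(\theta_t)$ and $v=w(\ell_t)$. Since $z-\ell_t\to0$, (4) gives $v_i=(1+o(1))w(z_i)$ as $\tau\to\infty$.

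**Step (ii): Every prompt is solved or lost.** Let $F=\sum_i\Phi(z_i)$ and $E=v^\top Kv\ge\lambda_0\|v\|^2$. Then $F'=(1+o(1))E$. Since $F$ is bounded, $\int\|v\|^2<\infty$. Each $w(z_i)$ is Lipschitz in $\tau$, so it tends to $0$. Hence each $z_i$ tends to $+\infty$ or to $-\infty$. Call the prompt *solved* or *lost* accordingly.

Let $m$ be the number of solved prompts, and suppose that $m<n$. Put
$$A=\sum_{\text{solved}}\big(\Phi(\infty)-\Phi(z_i)\big),\qquad\Gamma=m\Phi(\infty)-F=A-\sum_{\text{lost}}\Phi(z_i).$$
From some time $\tau_0$ on, $\Gamma$ decreases strictly to $0$. So $0<\Gamma<A$ and $m\ge1$. Moreover $\Phi(z_i)<A$ for each lost prompt, so (4) gives
$$\sum_{\text{lost}}z_i\le-\frac{n-m}{a_-}\log\frac1A+O(1).\tag{12}$$

**Step (iii): How fast lost prompts can fall.** Let $\lambda_1\le\lambda_n$ be the extreme eigenvalues of $K$. From $(K-\lambda_1I)(\lambda_nI-K)\succeq0$ we get $\|Kv\|^2+\lambda_1\lambda_n\|v\|^2\le(\lambda_1+\lambda_n)E$. The AM–GM inequality then yields the Kantorovich inequality
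$$\|Kv\|^2\|v\|^2\le(1+\rho^2)E^2.$$
Thus $Kv$ is a positive multiple of the positive vector $v$, plus a vector of norm at most $\rho E/\|v\|$.

By (4), $\|v\|\ge m^{-1/2}\sum_{\text{solved}}v_i=(1+o(1))a_+A/\sqrt m$. Since $E=(1+o(1))|\Gamma'|$, we obtain
$$\sum_{\text{lost}}z_i'\ge-\sqrt{n-m}\,\frac{\rho E}{\|v\|}\ge-(1+o(1))\,\frac{\rho\sqrt{m(n-m)}}{a_+}\cdot\frac{|\Gamma'|}A.\tag{13}$$

As $A\to0$, there are arbitrarily large times $T$ with $A(T)=\min_{[\tau_0,T]}A$. For these times,
$$\int_{\tau_0}^T\frac{|\Gamma'|}A\le\int_0^{\Gamma(\tau_0)}\frac{dx}{\max\{x,A(T)\}}=\log\frac1{A(T)}+O(1).$$
Integrate (13) up to such a time, compare with (12), and let $T\to\infty$. This gives $(n-m)/a_-\le\rho\sqrt{m(n-m)}/a_+$, which rearranges to $m/n\ge r^2/(r^2+\rho^2)$. ∎

**Proof of Theorem 7(b).** Let $\varrho=\rho/\sqrt{m(n-m)}$ and
$$K_0=\begin{pmatrix}I_m&-\varrho\mathbf 1\mathbf 1^\top\\-\varrho\mathbf 1\mathbf 1^\top&I_{n-m}+\frac{2\rho^2}{n-m}\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
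On the span of the two normalized block indicators, $K_0$ acts as $\begin{pmatrix}1&-\rho\\-\rho&1+2\rho^2\end{pmatrix}$, with eigenvalues $(\kappa+1)/2$ and $(\kappa+1)/(2\kappa)$. On the orthogonal complement it is the identity. So its condition number is $\kappa$.

Give each prompt one wrong output with feature $0$ and one correct output. Choose the features of the correct outputs to have Gram matrix $K_0/\|K_0\|$. Set the base log-odds to $0$ on the first $m$ prompts and to $-R$ on the others.

Then $\ell_t=\ell_0+K_0\beta_t$. The increments of $\beta_t$ are bounded and nonnegative, and their conditional mean is proportional to $w(\ell_t)$. In this proof, let $s_t$ be the sum of all coordinates of $\beta_t$ and $H_t$ the sum of the last $n-m$, with increments $\Delta_t$ and $h_t$.

Among the first $m$ prompts, the one with the smallest $\beta_{t,i}$ has log-odds in $[-\varrho H_t,\ s_t/m]$. Each of the last $n-m$ prompts has log-odds at most
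$$-R-\varrho(s_t-H_t)+(1+2\rho^2)H_t.\tag{14}$$
The hypothesis $m/n>J^*(\kappa,r)$ is equivalent to $a_-\varrho>a_+/m$. So by (4) there are small constants $\vartheta,\omega>0$, independent of $R$, such that $H_t\le\vartheta(1+s_t)$ implies
$$\mathbb E_th_t\le Ce^{-a_-R-\omega s_t}\,\mathbb E_t\Delta_t.$$
For large $R$, Lemma 9 shows that $H_t\le\vartheta(1+s_t)$ for all $t$, with probability at least $1-\varepsilon$. As in Step (v) of the proof of Theorem 2(b), $s_t\to\infty$ almost surely. So (14) tends to $-\infty$, and the last $n-m$ prompts are lost. ∎

### B.4 Practical considerations

**Proof of Proposition 8.** We modify the proof of Theorem 3.

(a) The first coordinate of $P_tU$ is $(P_t)_{11}U^{(1)}+(P_t)_{12}\gamma$, where $U^{(1)}$ is the first coordinate of $U$. Suppose that $\theta'_t\in\mathcal T$ and $\gamma\le\nu\delta_1/(2M^2)$. Given the rewards, this coordinate has mean at least $\nu\delta_1/(2M)$ and absolute value at most $2M\nu\bar g$. Also $\|P_tU\|\le M$. So (8) holds with constants that depend on $M$ but not on $\nu$ or $\gamma$.

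Run Step (iv) for the smaller region obtained by replacing $\iota$ with $\iota/4$ in the definition of $\mathcal T$. For small $\nu$ and $\gamma$, every point within distance $M$ of that region lies in $\mathcal T$. Hence both $\theta_t$ and $\theta'_t$ stay in $\mathcal T$ with probability at least $1-\varepsilon$.

(b) Construct the log-odds as before, with $G+1$ in place of $G$. Realize them by a policy with two outputs per prompt, which need not be log-linear. Then $W=(Z-p)\nabla\ell$, so the update is $\sum|A|\,|Z-p|\,\nabla\ell$. Put $\Delta_t=\sum|A|\,|Z-p|\le M$.

The formula for the law of the prompt in Lemma 1 also holds for groups that are not mixed. Multiplying its density by $|Z-p|$ gives $p^S(1-p)^{S'+1}$ for a correct output and $p^{S+1}(1-p)^{S'}$ for a wrong output. In each case both exponents are positive and sum to at most $G+1$. So (7) applies to every term and yields (8). The rest of the proof is unchanged. ∎

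### B.5 Auxiliary lemmas and their proofs

**Lemma 9.** *Let $0\le h_t\le\Delta_t$ be revealed in iteration $t$, with partial sums $H_t=\sum_{i<t}h_i$ and $s_t=\sum_{i<t}\Delta_i$. Let $\bar t\le\infty$ be a stopping time, $\vartheta,\delta_0>0$ and $\omega\in(0,1]$. Suppose that, whenever $t<\bar t$ and $H_t\le\vartheta(1+s_t)$,*
$$\mathbb E_t\frac{h_t}{1+\Delta_t}\le\delta_0\,e^{-\omega s_t}\,\mathbb E_t\min\{\Delta_t,1\}.\tag{15}$$
*Then, with probability at least $1-e\delta_0/(\omega\vartheta)$, we have $H_t\le\vartheta(1+s_t)$ for all finite $t\le\bar t$.*

Condition (15) holds if the mean of $h_t$, given the past and $\Delta_t$, is at most $\delta_0e^{-\omega s_t}\Delta_t$. It also holds if $\Delta_t\le M$ for some $M\ge1$ and $M\,\mathbb E_th_t\le\delta_0e^{-\omega s_t}\mathbb E_t\Delta_t$.

*Proof.* Let $t'$ be the smaller of $\bar t$ and the first time at which $H_t>\vartheta(1+s_t)$. Put $\Xi=\sum_{t<t'}h_t/(1+\Delta_t)$. Since
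$$e^{-\omega s_t}\min\{\Delta_t,1\}\le e\int_{s_t}^{s_{t+1}}e^{-\omega x}\,dx,$$
condition (15) gives $\mathbb E\,\Xi\le e\delta_0/\omega$. For finite $t\le t'$ we have $H_t\le(1+s_t)\,\Xi$, because $\Delta_i\le s_t$ for $i<t$. So a violation forces $\Xi>\vartheta$, and Markov's inequality completes the proof. ∎

**Lemma 10.** *Suppose that Assumptions 1 and 2 hold, and let $k,T'\ge1$ be integers. From any starting point $\theta$, a group-relative algorithm with groups of size at most $k+1$ and $O(kT')$ outputs reaches*
$$1-\mathbb EJ\le\mathrm{fail}_k(\theta)+C\gamma^{-1/2}\,T'^{-1/12}\log(2k),$$
*where $C$ is an absolute constant. An algorithm that is given $p_{\theta_t}(X)$ achieves the same with one output per prompt.*

*Proof.* We have $-\nabla\mathrm{fail}_k=\mathbb E[kp(1-p)^k\nabla\ell]$. The first two derivatives of $(1-\sigma)^k$ are bounded in absolute value by $1/e$ and $4/e^2$, so $\|\nabla^2\mathrm{fail}_k\|\le1$. We use one of two unbiased estimators of $-\nabla\mathrm{fail}_k$.

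- Without a critic, take $\frac k{k+1}\mathbb 1\{S=1\}U$ for one group of size $k+1$. Its norm is at most $1$.
- With a critic, average $k(1-p)^{k-1}(Z-p)W$ over $k$ independent prompts. Each term has second moment at most $4k^2\,\mathbb E[p(1-p)^{2k-1}]\le4k/e$, and its mean has norm at most $1/e$.

Both estimators have second moment at most $2$. A step with learning rate $\eta$ therefore satisfies
$$\mathbb E_t\,\mathrm{fail}_k(\theta_{t+1})\le\mathrm{fail}_k(\theta_t)-\eta\|\nabla\mathrm{fail}_k(\theta_t)\|^2+\eta^2 .$$
Take $\eta=T'^{-2/3}$ and stop after a uniformly random number of steps in $\{0,\dots,T'-1\}$. The result $\hat\theta$ satisfies
$$\mathbb E\,\mathrm{fail}_k(\hat\theta)\le\mathrm{fail}_k(\theta)+T'^{-1/3},\qquad\mathbb E\|\nabla\mathrm{fail}_k(\hat\theta)\|^2\le2T'^{-1/3}.$$

For $x=(1-p)^k$, we have
$$(1-p)^{\lceil k/2\rceil}-x\le\sqrt x-x\le\sqrt{x(1-x)}\le\sqrt{kpx}.$$
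By Jensen's inequality and the margin, $\mathrm{fail}_{\lceil k/2\rceil}\le\mathrm{fail}_k+(\|\nabla\mathrm{fail}_k\|/\gamma)^{1/2}$. Hence
$$\mathbb E\,\mathrm{fail}_{\lceil k/2\rceil}(\hat\theta)\le\mathrm{fail}_k(\theta)+3\gamma^{-1/2}T'^{-1/12}.$$
Repeat with $\lceil k/2\rceil$ in place of $k$. After $\lceil\log_2k\rceil$ stages we reach $\mathrm{fail}_1=1-J$, having generated $O(kT')$ outputs. ∎
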